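\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\sigatt}{\sigma_{\mathtt{Att}}}
\newcommand{\sigact}{\sigma_{\mathtt{Act}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{definition}{\textsc{Definition}}
\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{problem}{\textsc{Problem}}

\begin{document}

\title{Maximizing Attitude without Estimating It: A Short Proof of the Sampling Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The attitude of an individual in a social network counts how often a
spreading message reaches that individual. Fu, Padmanabhan, Kumar,
Basu, Dorius and Pavan showed that greedy coverage of random reverse
reachable sets maximizes the total expected attitude within a factor
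$1-1/e-\epsilon$, with high probability. Their proof, like the proofs
for influence maximization, first shows that the sample estimates the
values of seed sets accurately. We give a simpler proof that omits this
stage. We define one nonnegative random variable that is at least $1$
whenever the algorithm fails, and we bound its mean in a few lines. The
proof is self-contained and quotes no concentration inequality. It
applies to the same algorithm and more than halves the original sample
bound.
\end{abstract}

\section{Introduction}

Algorithms that choose where to start a campaign in a social network
usually work from random samples of the diffusion. Their analysis must
explain why a seed set that does well on the samples also does well in
the network.

Fu {\it et al.}~\cite{Fu20} studied this question for \emph{attitude},
a measure of influence in which repeated exposures count. Their main
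theorem~\cite[Theorem 9]{Fu20} concerns a network with $n$ nodes and
$m$ edges, a budget of $k$ seeds, and an optimal seed set $S^*$ with
total expected attitude $\sigatt(S^*)$. It states that a greedy
algorithm on $\beta$ samples is $(1-1/e-\epsilon)$-approximate with
probability at least $1-\delta$. With the constant supplied by their
proof, the hypothesis is
\begin{equation}\label{eq:old}
\beta\ \ge\ \frac{(8+2\epsilon)\,m}{\epsilon^2\,\sigatt(S^*)}\,
\ln\frac{2\binom nk}{\delta}.
\end{equation}

Our contribution is a simpler proof of this theorem
(Theorem~\ref{thm:main}). The greedy output always covers at least
$1-1/e$ times as many samples as $S^*$. For each poor seed set, we
therefore take its coverage minus $1-1/e$ times the coverage of $S^*$,
exponentiate, and add up the results. A failure makes this sum at least
$1$, while a calculation on a single sample shows that its mean is at
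most $\delta$. No seed set has its value estimated. The argument also
replaces $8+2\epsilon$ by $4$ in~\eqref{eq:old} and removes the factor
$2$ in the logarithm.

The complete proof consists of Lemmas~\ref{lem:convex}--\ref{lem:greedy}
and the proof of Theorem~\ref{thm:main}. We also give short proofs of
the accompanying results that attitude is monotone and submodular and
that maximizing it is NP-hard. A separate part of~\cite{Fu20} concerns
\emph{actionable} attitude. Section~\ref{sec:act} shows that the greedy
guarantee in that part does not hold as stated.

\section{Related Work}

Kempe, Kleinberg and Tardos~\cite{KKT03} analyzed the Independent
Cascade model by fixing the outcomes of all edges in advance. Borgs
{\it et al.}~\cite{Borgs14} introduced reverse reachable sets, and Fu
{\it et al.}~\cite{Fu20} adapted them to attitude by starting from a
random edge. The greedy bound is due to Nemhauser, Wolsey and
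Fisher~\cite{NWF78}. Lemmas~\ref{lem:rr} and~\ref{lem:greedy} come from
these works, and we include their proofs.

We simplify the passage from the sample to the network, for which we
know of two earlier arguments. The first is that of Tang, Xiao and
Shi~\cite[Lemma 3 and Theorem 1]{Tang14}, which~\cite{Fu20} follows. It
applies a two-sided Chernoff bound to every seed set and deduces that
all estimates are accurate at once. It then passes from the true value
of the output to its estimate, to the estimate for $S^*$, and back to
the true value of $S^*$. The recent papers of
Seddighin~\cite[Section 4]{Seddighin26} and
Zhang~\cite[Theorem 3.7]{Zhang26} also take this route. The second
argument, due to Tang, Shi and Xiao~\cite{Tang15}, uses a lower tail
bound for $S^*$ and an upper tail bound for the poor sets. It divides
both $\epsilon$ and $\delta$ between the two events and tunes the
division. This gives a better constant than ours when $\ln\binom nk$
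dominates $\ln(1/\delta)$.

Both arguments start from two tail inequalities, each proved by an
exponential moment calculation, and then combine the errors. Ours makes
one such calculation, and its result is already the theorem.

Taking an exponential moment of the difference between a poor solution
and an optimal one is an established idea in other areas. It appears in
stochastic optimization, in the work of Kleywegt, Shapiro and
Homem-de-Mello~\cite{KSH02}, and in the analysis of empirical risk
minimization~\cite{MW14,vanErven15}. We adapt it by putting the greedy
ratio inside the difference and charging the second-order error only to
samples covered by $S^*$. We have not seen this argument used for
reverse sampling.

\section{Preliminaries}

A network is a directed graph $G=(V,E)$ with $n$ nodes, $m\ge1$ edges,
and a probability $p(u,v)$ on each edge $(u,v)$. A set $S\subseteq V$
\emph{covers} a set $R\subseteq V$ if $S\cap R\ne\emptyset$. We write
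$\ind[\cdot]$ for an indicator and put $\alpha=1-1/e$. We use the
following form of Bernoulli's inequality.

\begin{lemma}\label{lem:convex}
For $t>0$ and $-1\le z\le1$,
\[
(1+t)^z\le 1+tz+t^2\,\ind[z<0].
\]
\end{lemma}

\begin{proof}
The function $h(z)=(1+t)^z-1-tz$ is convex, with $h(0)=h(1)=0$ and
$h(-1)=t^2/(1+t)$. Hence $h\le0$ on $[0,1]$ and $h\le t^2$ on $[-1,0]$.
\end{proof}

\section{Modeling Attitude}

\begin{definition}[Attitude-IC model~\cite{Fu20}]
At the start, the nodes of a seed set $S$ are influenced and have
attitude $1$, and all other nodes have attitude $0$. In the round after
a node $u$ first becomes influenced, each edge $(u,v)$ is
\emph{activated} independently with probability $p(u,v)$. An activation
adds $1$ to the attitude of $v$, and makes $v$ influenced if it was not
already. The expected sum of the final attitudes is denoted by
$\sigatt(S)$.
\end{definition}

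\subsection{Reverse Attitude Sampling}

\begin{definition}[Random RR set~\cite{Fu20}]
Form a graph $g$ by keeping each edge of $G$ independently with its
probability. Independently, choose $(u,v)\in E$ uniformly. The
\emph{reverse reachable (RR) set} $R$ is empty if $(u,v)\notin g$.
Otherwise it consists of the nodes that can reach $u$ in $g$, including
$u$.
\end{definition}

The procedure in~\cite{Fu20} generates this set by a backward search
from $u$, tossing the coins of edges as it meets them. Let
$q(S)=\Pr[S\text{ covers }R]$.

\begin{lemma}\label{lem:rr}
For every $S\subseteq V$, $\ \sigatt(S)=|S|+m\,q(S)$.
\end{lemma}

\begin{proof}
The diffusion tries each edge at most once, so we may toss all coins
beforehand and let $g$ consist of the successful edges. The influenced
nodes are then those reachable from $S$ in $g$. Thus $(u,v)$ is
activated exactly when it lies in $g$ and some seed reaches $u$, that
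is, when $S$ covers the RR set given by $g$ and $(u,v)$. Averaging over
$g$ and summing over the edges, the expected number of activated edges
is $m\,q(S)$. Each seed and each activated edge contributes one unit of
attitude.
\end{proof}

\subsection{Properties of Attitude}

\begin{theorem}[{\cite[Theorems 3 and 4]{Fu20}}]
The function $\sigatt$ is monotone and submodular.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rr}, adding a node $x\notin S$ to $S$ gains
$1+m\Pr[x\in R,\ S\cap R=\emptyset]$. This gain is positive and does
not increase as $S$ grows.
\end{proof}

\section{Attitude Maximization Problem}

\begin{problem}
\textsc{Attitude Maximization}: For a network $G$ and an integer
$1\le k\le n$, maximize $\sigatt(S)$ subject to $|S|\le k$.
\end{problem}

\begin{theorem}[{\cite[Theorem 7]{Fu20}}]
Attitude maximization is NP-hard.
\end{theorem}

\begin{proof}
Given a family of triples from a set of $3k$ elements, it is
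NP-complete to decide whether $k$ of them are pairwise disjoint (Exact
Cover by 3-Sets~\cite{GJ79}). Make a node for each triple, a node for
each element, and a sink. Add edges of probability $1$ from each triple
to its elements and from each element to the sink. As a seed, a triple
activates six edges, and any other node at most one. A seed set
activates the union of the edges activated by its members. So for
$|S|\le k$ we have $\sigatt(S)\le7k$, with equality exactly when $S$
consists of $k$ pairwise disjoint triples.
\end{proof}

Algorithm~\ref{alg:greedy} is the approximation algorithm
of~\cite[Algorithm 2]{Fu20}.\footnote{The loop condition is printed
there as $|S|\le k$. We run $k$ rounds, as the problem and the analysis
there require.} Fix an optimal seed set $S^*$, and let $X(S)$ be the
number of indices $i\le\beta$ for which $S$ covers $R_i$.

\begin{algorithm}[t]
\DontPrintSemicolon
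\KwData{Network $G$, budget $k$, sample size $\beta$}
\KwResult{Seed set $S_k$ of size $k$}
Draw independent random RR sets $R_1,\dots,R_\beta$\;
$S_0\gets\emptyset$\;
\For{$j=0,\dots,k-1$}{
  Choose $x\notin S_j$ lying in the most samples not covered by $S_j$\;
  $S_{j+1}\gets S_j\cup\{x\}$\;
}
\KwRet{$S_k$}\;
\caption{Greedy coverage of RR sets}
\label{alg:greedy}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
For every outcome of the sampling, $X(S_k)\ge\alpha X(S^*)$.
\end{lemma}

\begin{proof}
Let $d_j=X(S^*)-X(S_j)$. At least $d_j$ samples are covered by $S^*$
and not by $S_j$. If $d_j>0$, one of the at most $k$ nodes of
$S^*\setminus S_j$ lies in at least $d_j/k$ of them. So the next round
gains at least $d_j/k$, which is also true if $d_j\le0$. Hence
$d_{j+1}\le(1-1/k)d_j$, and $d_k\le(1-1/k)^kd_0\le X(S^*)/e$.
\end{proof}

We can now prove the main theorem. Every $\beta$ that
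satisfies~\eqref{eq:old} satisfies its hypothesis.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $0<\delta<1$. If
\begin{equation}\label{eq:new}
\beta\ \ge\ \frac{4m}{\epsilon^2\,\sigatt(S^*)}\,
\ln\frac{\binom nk}{\delta},
\end{equation}
then with probability at least $1-\delta$ the output of
Algorithm~\ref{alg:greedy} satisfies
\[
\sigatt(S_k)\ge\Bigl(1-\frac1e-\epsilon\Bigr)\sigatt(S^*).
\]
\end{theorem}

\begin{proof}
Put $t=\epsilon/2$ and $\rho=\sigatt(S^*)/m$. Call a set $T$ of $k$
nodes \emph{bad} if $\sigatt(T)<(\alpha-\epsilon)\sigatt(S^*)$, and let
\[
W=\sum_{T\text{ bad}}(1+t)^{X(T)-\alpha X(S^*)}.
\]
If $S_k$ is bad, then $W\ge1$ by Lemma~\ref{lem:greedy}. The failure
probability is therefore at most $\E[W]$.

For a fixed bad set $T$, the exponent is a sum of $\beta$ independent
copies of
\[
Z=\ind[T\text{ covers }R]-\alpha\,\ind[S^*\text{ covers }R]\in[-1,1].
\]
Lemma~\ref{lem:rr} and $|T|\ge\alpha|S^*|$ give
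\begin{gather*}
\E[Z]=q(T)-\alpha q(S^*)
\le\frac{\sigatt(T)-\alpha\sigatt(S^*)}{m}<-\epsilon\rho,\\
\Pr[Z<0]\le q(S^*)\le\rho.
\end{gather*}
So by Lemma~\ref{lem:convex},
\begin{equation}\label{eq:step}
\E\bigl[(1+t)^Z\bigr]\le1-t\epsilon\rho+t^2\rho
=1-\frac{\epsilon^2\rho}{4}\le e^{-\epsilon^2\rho/4}.
\end{equation}
By independence and~\eqref{eq:new},
$\E[W]\le\binom nk e^{-\beta\epsilon^2\rho/4}\le\delta$.
\end{proof}

The proof accounts for the seeds' own attitude through the inequality
$|T|\ge\alpha|S^*|$. The original proof treats $mX(S)/\beta$ as an
unbiased estimate of $\sigatt(S)$, and needs the term $|S|$ restored.

The bound~\eqref{eq:new} involves the unknown optimum. One may replace
it by the lower bound $k$, or choose $\beta$ by looking at the samples.
Chen~\cite{Chen18} pointed out that a guarantee for each fixed $\beta$
does not justify the second option. The variable $W$ handles this case
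with no change in the threshold.

\begin{corollary}
Run the greedy selection on every prefix $R_1,\dots,R_\beta$ of an
infinite sequence of independent RR sets. With probability at least
$1-\delta$, the outputs for all $\beta$ satisfying~\eqref{eq:new} are
simultaneously $(1-1/e-\epsilon)$-approximate.
\end{corollary}

\begin{proof}
Let $W_\beta$ be the value of $W$ after $\beta$ samples, and let
$\beta_0$ be the least integer satisfying~\eqref{eq:new}.
By~\eqref{eq:step}, $(W_\beta)$ is a nonnegative supermartingale. For
any such process, Ville's inequality~\cite{Ville39} states that
$\Pr[\exists\beta\ge\beta_0:W_\beta\ge1]\le\E[W_{\beta_0}]$. The right
side is at most $\delta$, and a bad output on a prefix of length
$\beta$ forces $W_\beta\ge1$.
\end{proof}

\section{Actionable Attitude}\label{sec:act}

Fu {\it et al.} define the actionable attitude $\sigact(S)$ as
$\sigatt(S)$ minus the expected number of influenced nodes. Let $\Delta$
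be the expected maximum degree of $g$. Theorem 13 of the arXiv
version~\cite{Fu20} asserts that enlarging a seed set raises the
marginal gain of a node by at most $\Delta$. Theorem 14 deduces that
the exact greedy algorithm attains at least $\alpha$ times the optimum,
less $(k-1)\Delta$. The results above do not depend on these
statements, and the following example explains why we do not reprove
them.

\begin{theorem}
Both statements fail for $k=2$ on a network in which all edge
probabilities are $1$.
\end{theorem}

\begin{proof}
Take two complete binary trees, directed away from their roots $r$ and
$r'$, that share their $16$ leaves and no other nodes. Add a separate
component with edges $(s,a)$, $(s,b)$ and $(b,a)$. Then $\Delta\le3$,
even if incoming and outgoing edges are both counted.

A single seed in the first component activates the edges of a tree, so
its actionable attitude is $0$. The two roots together activate $60$
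edges and influence $46$ nodes, so $\sigact(\{r,r'\})=2+60-46=16$. Thus
seeding $r$ raises the marginal gain of $r'$ by $16>\Delta$.

The greedy algorithm first picks $s$, which has value $1$, since every
other node has value $0$. A second seed gains $1$ if it is $a$ or $b$,
and $0$ otherwise. The final value is $2$, whereas the asserted bound
is at least $16\alpha-3>7$.
\end{proof}

\section{Conclusion}

We have derived the sampling guarantee for attitude maximization from
the mean of a single random variable. The diffusion model enters only
through Lemma~\ref{lem:rr}. The proof therefore also applies to
influence maximization with the usual RR sets, where the objective is
$n$ times a coverage probability. It would be interesting to know
whether an equally short argument gives the best possible constant
in~\eqref{eq:new}.

\end{document}
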